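\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sg}{\operatorname{sg}}

\title{Bias of the Mean-Field Approximation for Population Games with Pairwise Independent Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population game with $N$ independent agents and $C^2$ switching probabilities, the expected population state stays within $O(1/N)$ of the mean-field trajectory over any finite horizon. We ask what remains of this when the agents' random inputs are only $k$-wise independent. Each revision is decided in the usual way, by comparing one uniform number with cumulative probabilities. For pairwise independence we prove that the bias is $O(N^{-5/8}\sqrt{\log N})$, and that an explicit five-strategy game attains this order, logarithm included. As $k$ increases, the worst-case exponent tends to $2/3$ rather than $1$. In the same game, guaranteeing a bias of $O(1/N)$ requires $k$ to be proportional to $N$.
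\end{abstract}

\section{Introduction}

A population game describes $N$ interchangeable agents who revise their strategies at the ticks of Poisson clocks \citep{Sandholm}. The vector $X^N$ of strategy frequencies is random, but for large $N$ it remains close to the solution $x$ of an ordinary differential equation \citep{Kurtz,BW}.

\citet{KM} gave an elementary proof of this fact that passes through the expected trajectory $\bar X^N:=\E[X^N]$. They control $X^N-\bar X^N$ by a variance estimate and Markov's inequality. They then use the same estimate to bound the \emph{bias} $\bar X^N-x$ by $O(N^{-1/3})$. Their argument resembles Chebyshev's proof of the law of large numbers, which needs only pairwise independence. Their variance estimate, however, uses the Markov property of $X^N$, and through it the mutual independence of the agents. This suggests the question of the present paper: \emph{how far can $\bar X^N$ be from $x$ if the agents' random inputs are only pairwise independent?}

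\subsection{Bias and Independence}

For mutually independent agents the bias is well understood. When the model is smooth it is $O(1/N)$, far below the size $N^{-1/2}$ of the fluctuations \citep{Kolokoltsov,Gast}. This estimate underlies refined mean-field approximations, including those for heterogeneous agents \citep{AG}, and it has counterparts for diffusions \citep{BJ,AL}.

Convergence by itself needs less. For particles with additive noise, the pathwise method of \citet{Tanaka} and \citet{CDFM} gives a mean-field limit without any independence, provided that the empirical distribution of the inputs converges. We do not know of an earlier estimate that places the bias below the fluctuation scale under $k$-wise independence.

Such inputs arise when a simulation draws its random numbers from a short seed, and much is known about their sums. A random walk with $b$ pairwise independent steps can reach height $\sqrt b\log b$ \citep{Narayanan}. The distribution function of a sum of $k$-wise independent signs is determined only up to about $k^{-1/2}$ \citep{BGP}. A population game has an additional feature: each random number is compared with a cutoff that is produced by all the other random numbers.

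\subsection{Towards the Exact Rate}

We show that the worst-case bias of smooth games under pairwise independence has exact order $N^{-5/8}\sqrt{\log N}$, and that the exponent under $k$-wise independence tends to $2/3$.

The following heuristic explains these numbers. Draw each revision as a point (time, random number), and divide time into $m$ intervals. During one interval a cutoff moves by about $(Nm)^{-1/2}$, so it sweeps a box containing about $\mu=N^{1/2}m^{-3/2}$ points. It could be in any of about $\sqrt m$ such boxes. Second moments allow the count in one of them to be wrong by $m^{1/4}\sqrt\mu$, and this is comparable to $\mu$ when $m=N^{1/4}$. If the cutoff always visits the exceptional box, the errors add up to $m\mu/N=N^{-5/8}$. High moments nearly remove the factor $m^{1/4}$. The balance then occurs at $m=N^{1/3}$ and gives $N^{-2/3}$.

Section~\ref{sec:model} specifies the model. Section~\ref{sec:main} states and proves the results.

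\section{Population Games with Limited Independence}
\label{sec:model}

\subsection{Strategies and Switching Probabilities}

Agent $a\in\{1,\dots,N\}$ plays $S_a(t)\in\{1,\dots,n\}$ at time $t$, and the initial strategies are deterministic. The population state is the row vector $X^N(t):=\frac1N\sum_a\e^{S_a(t)}$ in the probability simplex $\Delta$, where $\e^1,\dots,\e^n$ is the standard basis.

A payoff function $\mathcal F$, a revision protocol $\mathcal T$ and a revision rate $\lambda$ enter only through the stochastic matrix
\[
\Pi_{ij}(\mathrm x):=\mathcal T_{i,j}(\mathrm x,\mathcal F(\mathrm x))/\lambda ,
\]
whose diagonal holds the probabilities of not switching. We always assume that $\Pi$ is Lipschitz. We call the game \emph{smooth} if $\Pi$ is the restriction to $\Delta$ of a $C^2$ function on $\mathbb R^n$. The mean-field trajectory solves
\[
\dot x=\lambda\,\big(x\Pi(x)-x\big),\qquad x(0)=X^N(0).
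\]

\subsection{The Agents' Random Inputs}

Each agent has a \emph{tape} $\omega_a$, which is a Poisson point process of intensity $\lambda$ on $(0,\infty)\times(0,1)$. A point $(s,u)$ records a revision time and the random number used at that revision. We write $\omega_a(B)$ for the number of points in $B$. Define the cutoffs and the choice function by
\[
\theta_{ij}(\mathrm x):=\sum_{l\le j}\Pi_{il}(\mathrm x),\qquad
\chi(i,\mathrm x,u):=\min\{j: u\le\theta_{ij}(\mathrm x)\}.
\]
At a point $(s,u)$ of its tape, the agent sets
\begin{equation}\label{eq:rule}
S_a(s)=\chi\big(S_a(s-),X^N(s-),u\big).
\end{equation}
All our results concern the rule \eqref{eq:rule}. With mutually independent tapes it produces the standard Markov process.

\subsection{The Worst-Case Bias}

The tapes are \emph{$k$-wise independent} if any $k$ of them are independent. For $k\ge2$, almost surely no two agents revise simultaneously. Hence $X^N$ is well defined, although it need not be Markov. For a given game and horizon $T$, put
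\[
\mathcal B_k^N:=\sup\ \sup_{t\in[0,T]}|\bar X^N(t)-x(t)|,
\]
where the outer supremum ranges over all initial strategies and all joint laws of $k$-wise independent tapes. We use $|\cdot|$ for the Euclidean norm and for the length of an interval, and $\|\xi\|_q:=(\E|\xi|^q)^{1/q}$.

\section{Main Results}
\label{sec:main}

The benchmark is the following known estimate, which our proofs do not use.

\begin{mdframed}
\noindent\textbf{\textit{The Bias under Mutual Independence}} \citep{Gast}\textbf{:} \textit{For a smooth game with mutually independent tapes, $\sup_{t\le T}|\bar X^N(t)-x(t)|=O(1/N)$.}
\end{mdframed}

It is proved by comparing the generator of $X^N$ with that of the differential equation, which is not possible without the Markov property. Our first theorem gives a replacement.

\begin{mdframed}
\begin{theorem}\label{thm:upper}
Fix a smooth game, $T>0$ and $k\ge2$, and let $p:=2\lfloor k/2\rfloor$. There is a constant $C$ such that $\mathcal B_k^N\le C\varepsilon_p$ for all $N\ge k$, where
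\[
\varepsilon_2:=N^{-5/8}\sqrt{\log N},\qquad
\varepsilon_p:=N^{-\frac{2p+1}{3p+2}}\quad(p\ge4).
\]
\end{theorem}
\end{mdframed}

For the lower bounds we use the \emph{leader--follower game}. It has $n=5$ and $\lambda=1$, and agents never leave strategies $1,\dots,4$. The payoffs are $\mathcal F(\mathrm x)=(0,0,\mathrm x_1-\mathrm x_2,\mathrm x_2-\mathrm x_1,0)$. A revising $5$-strategist adopts $j\le4$ with probability $(1+\mathcal F_j(\mathrm x))/4$, so $\Pi$ is affine. If all agents start at strategy $5$ and the tapes are mutually independent, then $\bar X^N=x$ exactly, by symmetry.

\begin{mdframed}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for the leader--follower game with $T=\log2$:
\begin{enumerate}
\item[(a)] $\mathcal B_2^N\ge c\,N^{-5/8}\sqrt{\log N}$ for all sufficiently large $N$;
\item[(b)] $\mathcal B_k^N\ge c\,N^{-2/3}k^{-1/3}$ whenever $2\le k\le cN$.
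\end{enumerate}
Both bounds are attained with all agents starting at strategy $5$. In (b), the agents' clocks can be taken mutually independent.
\end{theorem}
\end{mdframed}

The two theorems have the following consequences for this game, and therefore for the worst case among smooth games.
\begin{itemize}
\item The order of $\mathcal B_2^N$ is exactly $N^{-5/8}\sqrt{\log N}$.
\item For fixed $k$, the decay exponent of $\mathcal B_k^N$ lies between $\frac23-\frac1{9p+6}$ and $\frac23$. We do not determine its exact value for $k\ge3$.
\item A bound $\mathcal B_k^N\le A/N$ forces $k\ge\min\{c,(c/A)^3\}\,N$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

We rescale time so that $T=1$, and we may assume that $N$ is large. Constants $C$ depend only on the game, the horizon and $p$. Set
\[
\kappa:=\log N\ \text{ if }p=2,\qquad \kappa:=1\ \text{ if }p\ge4.
\]
As in the classical coupling of \citet{Sznitman}, let $Y_a$ start from $S_a(0)$ and follow \eqref{eq:rule} on the tape $\omega_a$, with $x(s)$ in place of $X^N(s-)$. Then $Y_a$ is a function of $\omega_a$ alone. Define
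\[
D:=X^N-x,\qquad D^*:=\sup_{t\le1}|D(t)|,\qquad Z:=\frac1N\sum_a\e^{Y_a}-x.
\]
Both $x$ and $\frac1N\sum_a\E\,\e^{Y_a}$ solve the linear equation $\dot y=\lambda(y\Pi(x(t))-y)$ with the same initial value. Hence $\E Z=0$.

The proof has three parts.
\begin{itemize}
\item We show that $D$ is nearly as regular as a Brownian motion of size $N^{-1/2}$ (Lemma~\ref{lem:reg}).
\item We estimate the number of tape points below a random curve with this regularity (Lemma~\ref{lem:curve}). This is the main step.
\item We express $D-Z$ through such counts (Lemma~\ref{lem:linear}) and apply Gr\"onwall's inequality.
\end{itemize}

\subsubsection{Regularity of $X^N-x$}

The independence assumption is used through the following lemma.

\begin{lemma}\label{lem:mom}
Let $\sigma>0$, and let $\xi_a$ and $\xi_a(y)$ be functions of $\omega_a$ alone.
\begin{enumerate}
\item[(a)] If $|\xi_a|\le\omega_a(B)$, where $B\subset(0,1]\times(0,1)$ has area at most $\sigma$ and $\sigma\ge1/N$, then $\|\frac1N\sum_a(\xi_a-\E\xi_a)\|_p\le C\sqrt{\sigma/N}$.
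\item[(b)] Suppose that $\xi_a(y)\ge0$ is nondecreasing in $y\in[0,2]$, and that its first two moments are at most $\sigma y^d$, where $d\in\{1,2\}$. Then there is a random variable $\Theta\ge0$ such that
\[
\frac1N\sum_a\xi_a(y)\le8\sigma y^d+\Theta\quad\text{for all }y\in[0,2],
\]
and $\E\Theta^q\le C\sigma^{q-1}/N$ for $q\in\{3/2,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $p\le k$ is even, the $p$-th moment of the centered sum is the same as for independent summands. The second and $p$-th moments of each summand are at most $C\sigma$. The inequality of \citet{Rosenthal} therefore bounds the moment of the sum by $C((N\sigma)^{p/2}+N\sigma)\le C(N\sigma)^{p/2}$.

(b) Denote the average by $A(y)$, and let $\Theta$ be the supremum of $(A(y)-2\sigma y^d)_+$ over $y\in\{2,1,\frac12,\dots\}$. Monotonicity gives the first claim. Whenever $A(y)>2\sigma y^d$, we have $A(y)-\E A(y)>\sigma y^d$. Consequently,
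\[
\E(A(y)-2\sigma y^d)_+^q\le\frac{\operatorname{Var}A(y)}{(\sigma y^d)^{2-q}}\le\frac{(\sigma y^d)^{q-1}}N .
\]
Summing over the dyadic values of $y$ gives the second claim.
\end{proof}

Let $L_\theta$ be a common Lipschitz constant of the cutoffs. For $y\in[0,2]$, the set
\[
\Sigma_y:=\{(s,u)\in(0,1]\times(0,1):\ |u-\theta_{ij}(x(s))|\le L_\theta y\text{ for some }i,j\}
\]
has area at most $Cy$. If $|D(s-)|\le y$ and $(s,u)\notin\Sigma_y$, then
\begin{equation}\label{eq:same}
\chi(i,X^N(s-),u)=\chi(i,x(s),u)\quad\text{for every }i.
\end{equation}

\begin{lemma}\label{lem:reg}
We have $\|D^*\|_2\le C\kappa N^{-1/2}$, and $\|D(t)\|_{3/2}\le CN^{-1/2}$ for all $t\le1$. Moreover, for every $I=(s,t]\subset(0,1]$ with $|I|\ge1/N$,
\begin{align}
\|D(t)-D(s)\|_2&\le C\big(1+\kappa\sqrt{|I|}\big)\sqrt{|I|/N},\label{eq:inc}\\
\Big\|\sup_{r\in I}|D(r)-D(s)|\Big\|_2&\le C\kappa\sqrt{|I|/N}.\label{eq:osc}
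\end{align}
\end{lemma}

\begin{proof}
We begin with $Z$. Lemma~\ref{lem:mom}(a) gives $\|Z(t)\|_p\le CN^{-1/2}$ and $\|Z(t)-Z(s)\|_p\le C\sqrt{|I|/N}$. Following the Rademacher--Menshov argument, bisect $I$ repeatedly until the pieces have length in $[1/N,2/N)$. The largest of the $2^l$ increments at level $l$ has $L^p$ norm at most $C2^{l/p-l/2}\sqrt{|I|/N}$. These bounds sum to at most $C\kappa\sqrt{|I|/N}$.

Within a final piece, $Z$ moves by at most $C/N$ times one plus the number of revisions there. This quantity has $L^2$ norm at most $C/N$, and there are at most $N|I|$ pieces. Its maximum thus has $L^2$ norm at most $C\sqrt{|I|/N}$. So $Z$ satisfies \eqref{eq:inc} and \eqref{eq:osc}.

Next, count the revisions in $I$ of agents who have a point in $\Sigma_y$:
\[
A_I(y):=\frac1N\sum_a\omega_a\big(I\times(0,1)\big)\,\ind\{\omega_a(\Sigma_y)\ge1\}.
\]
The points inside and outside $\Sigma_y$ are independent, so each summand has its first two moments bounded by $C|I|y$. Lemma~\ref{lem:mom}(b) gives, simultaneously for all $y$,
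\begin{equation}\label{eq:A}
A_I(y)\le C|I|y+\Theta_I,\qquad\|\Theta_I\|_2\le C\sqrt{|I|/N},\quad\|\Theta_I\|_{3/2}\le CN^{-2/3}.
\end{equation}

Divide $(0,1]$ into $m$ equal intervals $I_l$. Let $\rho_l$ be the fraction of agents for whom $S_a$ and $Y_a$ have differed by time $l/m$, and let $z_l$ be the supremum of $|Z|$ on the closure of $I_l$. On that closure, $|D|\le z_l+2\rho_l$. By \eqref{eq:same}, the first disagreement of an agent occurs at a point $(r,u)\in\Sigma_{|D(r-)|}$. Hence \eqref{eq:A} yields
\[
\rho_l-\rho_{l-1}\le\frac{C_0}m(z_l+\rho_l)+\Theta_{I_l}.
\]
For $m\ge2C_0$, iteration gives $\rho_m\le C\sum_l(z_l/m+\Theta_{I_l})$. Note that $\rho_m$ is the same random variable for every $m$.

With $m=\lceil2C_0\rceil$ we obtain $\|\rho_m\|_2\le C\kappa N^{-1/2}$. With $m=\lceil\log^2N\rceil$ we have $\|z_l\|_2\le CN^{-1/2}$, and so $\|\rho_m\|_{3/2}\le CN^{-1/2}$. Since $|D|\le|Z|+2\rho_m$, the first two claims follow.

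Finally, $D-Z$ changes only at revisions of agents with a point in $\Sigma_{D^*}$. Its total variation on $I$ is therefore at most $4A_I(D^*)\le C|I|D^*+4\Theta_I$. This transfers \eqref{eq:inc} and \eqref{eq:osc} from $Z$ to $D$.
\end{proof}

Smoothness has not been used so far. Thus the mean-field limit holds for every Lipschitz game with pairwise independent tapes, with $\Prob(D^*\ge\epsilon)\le C\log^2N/(N\epsilon^2)$ and with bias $O(N^{-1/2})$.

\subsubsection{Counting Points below a Moving Cutoff}

Fix one cutoff $\theta=\theta_{ij}$, and let
\[
h(s):=\theta(X^N(s-))-\theta(x(s)),\qquad h(0):=0.
\]
Suppose that each agent selects some of its points in $(0,1]\times(0,1)$, by a measurable rule that reads only its own tape. Let $\nu$ be the measure that places mass $1/N$ at $(s,u-\theta(x(s)))$ for each selected point $(s,u)$. Its mean $\E\nu$ has density at most $\lambda$. Put $\zeta:=\nu-\E\nu$. For a curve $f$, write
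\[
\zeta[f]:=\int\big(\ind\{w\le f(s)\}-\ind\{w\le0\}\big)\,\zeta(ds,dw),
\]
and use the same notation for other measures.

\begin{lemma}\label{lem:curve}
For a smooth game, $\E|\zeta[h]|\le C\varepsilon_p$, uniformly over the selection rules.
\end{lemma}

\begin{proof}
Since $\theta$ is $C^2$ and $x$ is Lipschitz, the increment of $\theta(X^N)-\theta(x)$ between times $s$ and $t$ is at most $C|D(t)-D(s)|+C|t-s|D^*$. Almost surely there is no jump at a fixed time. Therefore $h$ satisfies all the bounds of Lemma~\ref{lem:reg}. We use nothing else about $h$, and in particular nothing about its dependence on $\zeta$.

\emph{Step 1: one time interval.} Let $I$ be an interval and let $\delta>0$ satisfy $|I|\delta\ge1/N$. Let $v\le v'$ be arbitrary random elements of $\delta\mathbb Z$ with
\[
\|v\|_{3/2}+\|v'\|_{3/2}\le CN^{-1/2},\qquad\|v'-v\|_2\le M\delta,\qquad M\ge1.
\]
We claim that
\begin{equation}\label{eq:column}
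\E\big|\zeta(I\times(v,v'])\big|\le CM\,N^{-3/4}|I|^{1/2}(\sqrt N\delta)^{\frac12-\frac1p}.
\end{equation}
Set $\alpha:=\frac1p+\frac1{10}$ and $\gamma:=\frac35-\frac1p$. For $r\ge0$ and $z\in\mathbb Z$, let $J_{r,z}:=(z2^r\delta,(z+1)2^r\delta]$ and $b_{r,z}:=1+\sqrt N\sup_{w\in J_{r,z}}|w|$. Define
\[
\Xi^p:=\sum_{r,z}2^{-r\gamma p}\,b_{r,z}^{-\alpha p}\,|\zeta(I\times J_{r,z})|^p.
\]
Because $\alpha p>1$, comparison with an integral gives $\sum_zb_{r,z}^{-\alpha p}\le C/(\sqrt N2^r\delta)$. By Lemma~\ref{lem:mom}(a),
\[
\E\,\Xi^p\le C\sum_{r\ge0}\frac{2^{-r\gamma p}}{\sqrt N2^r\delta}\Big(\frac{|I|2^r\delta}N\Big)^{p/2}
=\frac C{\sqrt N\delta}\Big(\frac{|I|\delta}N\Big)^{p/2}\sum_{r\ge0}2^{-rp/10}.
\]
The interval $(v,v']$ is a disjoint union of intervals $J_{r,z}$, with at most two for each $r$, and each of them has $2^r\delta\le v'-v$. Thus
\[
|\zeta(I\times(v,v'])|\le C\,\Xi\,\Big(\frac{v'-v}\delta\Big)^\gamma\big(1+\sqrt N(|v|+|v'|)\big)^\alpha.
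\]
H\"older's inequality now proves \eqref{eq:column}, since $\frac1p+\frac\gamma2+\frac{2\alpha}3=\frac7{6p}+\frac{11}{30}<1$.

\emph{Step 2: successive approximations of $h$.} Let $m=2^\ell$ be the largest power of two not exceeding $\kappa N^{p/(3p+2)}$. For large $N$ we have $\kappa^2\le m\le N^{1/3}$. For $0\le l\le\ell$, put $\delta_l:=N^{-1/2}2^{-\lfloor l/2\rfloor}$. On each dyadic interval $I=(s,s+2^{-l}]$, let $h_l$ equal $h(s)$ rounded down to $\delta_l\mathbb Z$. In particular $h_0=0$.

On such an interval with $l\ge1$, both $h_l$ and $h_{l-1}$ are constants in $\delta_l\mathbb Z$. By Lemma~\ref{lem:reg}, their $L^{3/2}$ norms are at most $CN^{-1/2}$, and their difference has $L^2$ norm at most $C(1+\kappa2^{-l/2})\delta_l$. Also $2^{-l}\delta_l\ge1/N$. Write $\beta:=\frac14+\frac1{2p}\le\frac12$. Applying \eqref{eq:column} to the $2^l$ intervals of each level gives
\begin{equation}\label{eq:chain}
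\E|\zeta[h_\ell]|\le CN^{-3/4}\sum_{l=1}^\ell2^{\beta l}(1+\kappa2^{-l/2})\le CN^{-3/4}(m^\beta+\kappa\log N).
\end{equation}

\emph{Step 3: the remainder.} Put $\delta:=\kappa(Nm)^{-1/2}\le N^{-1/2}$. For each dyadic interval $I$ of length $1/m$, let $(v_I,v_I']$ be the smallest interval with endpoints in $\delta\mathbb Z$ that contains all values of $h$ and $h_\ell$ on $I$. By \eqref{eq:osc}, Step 1 applies with $M\le C$. The total variation measure of $\zeta$ is at most $\nu+\E\nu=\zeta+2\E\nu$. Therefore
\[
|\zeta[h]-\zeta[h_\ell]|\le\sum_I\Big(\big|\zeta(I\times(v_I,v_I'])\big|+\frac{2\lambda}m(v_I'-v_I)\Big).
\]
Since $\kappa^{1/2-1/p}=1$ for every $p$, we obtain from \eqref{eq:column} that
\begin{equation}\label{eq:rest}
\E|\zeta[h]-\zeta[h_\ell]|\le CN^{-3/4}m^\beta+C\kappa(Nm)^{-1/2}.
\end{equation}
With our choice of $m$, every term in \eqref{eq:chain} and \eqref{eq:rest} is $O(\varepsilon_p)$.
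\end{proof}

\subsubsection{From Point Counts to the Bias}

Let $\Psi_a(s,t,j)$ be the strategy at time $t$ of a copy of $Y_a$ that is placed in strategy $j$ at time $s$ and then reads $\omega_a$ on $(s,t]$. Define the matrix $\mathcal P_{jl}(s,t):=\Prob(\Psi_a(s,t,j)=l)$.

\begin{lemma}\label{lem:linear}
For a smooth game and every $t\le1$,
\[
D(t)=Z(t)+\lambda\int_0^tx(s)\big(\Pi(X^N(s))-\Pi(x(s))\big)\mathcal P(s,t)\,ds+R(t),
\]
where $\E|R(t)|\le C\varepsilon_p$.
\end{lemma}

\begin{proof}
Fix $t$ and write $g_{a,s}(j):=\e^{\Psi_a(s,t,j)}$. We add up the effects of replacing $x$ by $X^N$ at one revision at a time:
\[
G_a:=\sum_{\substack{(s,u)\in\omega_a\\ s\le t}}\Big[g_{a,s}\big(\chi(Y_a(s-),X^N(s-),u)\big)-g_{a,s}\big(\chi(Y_a(s-),x(s),u)\big)\Big].
\]
By \eqref{eq:same}, only points of $\Sigma_{D^*}$ contribute. If the agent has at most one such point, then $G_a=\e^{S_a(t)}-\e^{Y_a(t)}$. In general the two sides differ by at most $4\xi_a(D^*)$, where
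\[
\xi_a(y):=\omega_a(\Sigma_y)\,\ind\{\omega_a(\Sigma_y)\ge2\}.
\]
The first two moments of $\xi_a(y)$ are at most $Cy^2$. Lemmas~\ref{lem:mom}(b) and~\ref{lem:reg} give
\begin{equation}\label{eq:G}
\E\Big|D(t)-Z(t)-\frac1N\sum_aG_a\Big|\le C\big(\|D^*\|_2^2+N^{-2/3}\big)\le C\varepsilon_p.
\end{equation}

For any function $g$ on the strategies,
\[
g(\chi(i,\mathrm x,u))=g(n)+\sum_{j<n}\big(g(j)-g(j+1)\big)\ind\{u\le\theta_{ij}(\mathrm x)\}.
\]
Let $h_{ij}$ be the curve associated with $\theta_{ij}$. For $r\in\{0,1\}$, let $\nu^r_{ijl}$ be the measure associated with $\theta_{ij}$ that selects the points with $s\le t$, $Y_a(s-)=i$ and $\Psi_a(s,t,j+r)=l$. Then the $l$-th coordinate of $\frac1N\sum_aG_a$ is
\[
\sum_i\sum_{j<n}\big(\nu^0_{ijl}[h_{ij}]-\nu^1_{ijl}[h_{ij}]\big).
\]
By Lemma~\ref{lem:curve}, replacing each measure by its mean changes this expression by at most $C\varepsilon_p$ in $L^1$.

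The variables $Y_a(s-)$ and $\Psi_a(s,t,\cdot)$ depend on the tape strictly before and strictly after $s$, respectively. By the Mecke formula for a single Poisson process, $\E\nu^r_{ijl}$ has density $\lambda x_i(s)\mathcal P_{j+r,l}(s,t)$ on the set $\{s\le t,\ 0<w+\theta_{ij}(x(s))<1\}$. All cutoffs lie in $[0,1]$, so after the replacement the expression equals
\[
\lambda\int_0^t\sum_i\sum_{j<n}x_i(s)\,h_{ij}(s)\big(\mathcal P_{jl}(s,t)-\mathcal P_{j+1,l}(s,t)\big)\,ds.
\]
Summation by parts in $j$, using $h_{in}=0$, turns this into the $l$-th coordinate of the integral in the statement. Together with \eqref{eq:G}, this proves the lemma.
\end{proof}

Now take expectations in Lemma~\ref{lem:linear}. We have $\E Z=0$, and Taylor's theorem bounds each entry of $\E\,\Pi(X^N(s))-\Pi(x(s))$ by $C(|\E D(s)|+\|D^*\|_2^2)$. Since $\|D^*\|_2^2\le C\varepsilon_p$,
\[
|\E D(t)|\le C\int_0^t|\E D(s)|\,ds+C\varepsilon_p.
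\]
Gr\"onwall's inequality completes the proof of Theorem~\ref{thm:upper}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection all constants are absolute and all agents start at strategy $5$. Only the first point $(t_a,u_a)$ of each tape matters. We measure time by $s=1-e^{-t}$, so that the horizon is $1/2$ and $(s_a,u_a)$ is uniform on the unit square. It suffices to construct $k$-wise independent uniform points $(s_a,u_a)$, because each tape can be completed after its first point by a fresh Poisson process.

If $u_a\le1/2$, we call $a$ a \emph{leader}. Its \emph{sign} is $+1$ if it adopts strategy $1$ and $-1$ if it adopts strategy $2$. Let $W(s)$ be the sum of the signs of the leaders with $s_a\le s$.

Otherwise $a$ is a \emph{follower}. Its \emph{threshold} $V_a:=N(4u_a-3)$ is uniform on $(-N,N)$, and it adopts strategy $3$ exactly when $V_a\le W(s_a)$. Let $\sg(y):=1$ for $y\ge0$ and $\sg(y):=-1$ for $y<0$. Then
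\[
Q:=N\big(X_3^N(T)-X_4^N(T)\big)=\sum_{\text{followers }a:\ s_a\le1/2}\sg(W(s_a)-V_a).
\]
The mean-field trajectory has $x_3=x_4$, so the bias is at least $\E Q/(2N)$. We will use that, for $V$ uniform on $(-N,N)$ and $w,w'\in[-N,N]$,
\begin{equation}\label{eq:V}
\E\,\sg(w-V)=\frac wN,\qquad\E|\sg(w-V)-\sg(w'-V)|=\frac{|w-w'|}N.
\end{equation}

\subsubsection{Pairwise Independent Agents}

The plan is to give $W$ many brief spikes, and to make followers whose thresholds lie just above $W$ revise during these spikes. The spikes come from the next lemma. Its harmonic drift is the one used by \citet{Narayanan}, in the tradition of Menshov's example for orthogonal series. We cancel the resulting correlations with the sine device of \citet{Krivine}.

Let $H$ be the $L\times L$ matrix with $H_{ll'}:=1/(l-l')$ for $l\ne l'$ and zero diagonal. Hilbert's inequality states that its operator norm is at most $\pi$.

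\begin{lemma}\label{lem:spike}
Let $M\ge L\ge2$. There exist a uniform index $\tau\in\{1,\dots,L\}$, random signs $(\epsilon_{l,i})_{l\le L,\,i\le M}$, and an event $\mathcal S$ of probability $1/4$ that is independent of $\tau$, such that:
\begin{enumerate}
\item[(i)] the signs are pairwise independent, and each is uniform given $\tau$;
\item[(ii)] given $\mathcal S$ and $\tau$, the signs are independent, and $\epsilon_{l,i}$ has mean $\frac15\sqrt{L/M}\,H_{\tau l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $1/4$, sample the signs as in (ii). With probability $1/4$, sample them in the same way with the opposite means. Given that one of these cases occurs, two distinct signs $\epsilon_{l,i}$ and $\epsilon_{l',i'}$ have correlation $(H^\top H)_{ll'}/(25M)$.

Let $\Gamma$ be the $LM\times LM$ matrix of these correlations, with zero diagonal. It is the difference of a positive semidefinite matrix of norm at most $\pi^2/25$ and the diagonal of that matrix. So its norm is at most $\pi^2/25$. The operator norm is submultiplicative under entrywise products. Hence the matrix $\Gamma'$ obtained by applying the sine to each entry of $\pi\Gamma/2$ has norm at most $\sinh(\pi^3/50)<1$.

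With the remaining probability $1/2$, take the signs of a centered Gaussian vector with covariance $\mathrm{Id}-\Gamma'$, independent of $\tau$. The signs of two standard Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. In this case the correlations are therefore $-\Gamma$, and in the mixture they vanish. Each sign is uniform given $\tau$ by symmetry, and uncorrelated uniform signs are pairwise independent.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}(a).}
Divide $(1/4,1/2]$ into $m:=\lfloor N^{1/4}\log N\rfloor$ equal \emph{blocks}, and each block into $L:=\lfloor N^{1/10}\rfloor$ equal \emph{slots}. Set
\[
b:=\frac N{4m},\qquad M:=\Big\lfloor\frac b{4L}\Big\rfloor,\qquad\delta:=\frac{\sqrt{LM}\log L}{20},\qquad\mu:=\frac{b\delta}N.
\]
Here $b$ is the expected number of agents in a block. Up to constant factors,
\begin{equation}\label{eq:orders}
\delta\asymp\sqrt b\log N\asymp N^{3/8}\sqrt{\log N},\qquad\mu\asymp\frac{\sqrt N}\delta\asymp\frac{N^{1/8}}{\sqrt{\log N}}.
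\end{equation}
Let $g:=L\lfloor c_0\mu/L\rfloor\sim c_0\mu$, where the constant $c_0\in(0,1/8]$ is chosen below. We call $(j\delta,(j+1)\delta]$ \emph{cell} $j$, provided that it is contained in $(-N,N)$.

Start from independent uniform points. The \emph{label} of a leader is its sign, and the label of a follower in a block is the index of its slot. Let $\mathcal E$ be the $\sigma$-field generated by all the remaining data. For a follower in a block, these data are its role, its threshold, its block and its offset within its slot. Given $\mathcal E$, the labels are independent and uniform. We replace them by labels that are pairwise independent and uniform given $\mathcal E$. This preserves the joint law of any two points.

\emph{Step 1: new signs.} For each block, take a fresh copy of the objects in Lemma~\ref{lem:spike}. For $i\le M$, give the sign $\epsilon_{l,i}$ to the $i$-th leader in slot $l$, if there is one. All other signs are unchanged.

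\emph{Step 2: new slots.} Let $\mathcal G\in\mathcal E$ be the event that
\begin{itemize}
\item at least $N/10$ leaders revise by time $1/4$;
\item every slot contains at least $M$ leaders, and every block contains at most $2b$ agents;
\item for every block and every cell, at least $g$ followers of the block have their thresholds in the cell.
\end{itemize}
The four expected counts are $N/8$, $b/(2L)$, $b$ and $\mu/4$. Chernoff's bound and a union bound give $\Prob(\mathcal G)\to1$. Outside $\mathcal G$ we leave the slots unchanged.

On $\mathcal G$, consider one block. Let $W_0$ be the value of $W$ at its left endpoint, and put
\[
J:=\lceil W_0/\delta\rceil,\qquad q_j:=\Prob(J=j\mid\mathcal E).
\]
Given $\mathcal E$, the variable $W_0$ is a sum of at least $N/10$ independent uniform signs and a term independent of them. Hence $q_j\le C\delta/\sqrt N$. By \eqref{eq:orders}, we can fix $c_0$ so that $gq_j\le1$ for all $j$.

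For each cell $j$, form a \emph{group} from the $g$ lowest-numbered followers of the block with thresholds in that cell. Using fresh randomness, assign their slots as follows.
\begin{itemize}
\item If $J=j$, put all of them in slot $\tau$. We call these followers \emph{planted}.
\item If $J\ne j$, then with probability $(g-1)q_j/(1-q_j)$ choose a uniformly random assignment with exactly $g/L$ of them in each slot. Otherwise give them independent uniform slots.
\end{itemize}
Followers outside the groups keep their slots.

\emph{Step 3: pairwise independence.} Condition on $\mathcal E$. Each label in a block is uniform given all labels that precede the block, and the labels after time $1/2$ are independent of all others. So we need only examine pairs within one block.

Two signs are independent by Lemma~\ref{lem:spike}(i). A sign is uniform given the earlier labels, $\tau$ and the randomness used for the slots, so it is independent of every slot. Now take two followers who do not share a group. Given the earlier labels, at least one of them is not planted, and its slot is uniform and independent of the other's.

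For two followers in group $j$, the joint law of their slots is invariant under permutations of $\{1,\dots,L\}$. The probability that the slots coincide is
\[
q_j+(g-1)q_j\,\frac{g/L-1}{g-1}+(1-gq_j)\,\frac1L=\frac1L.
\]
Their joint law is therefore uniform.

\emph{Step 4: the bias.} The construction of $W$ does not use the thresholds, and all signs have mean zero given $\mathcal E$. By \eqref{eq:V}, the followers before time $1/4$ contribute zero to $\E Q$. For the same reason, $\sum_a\sg(W_0-V_a)$, taken over the followers of a block, has mean zero. The block thus contributes $\E\sum_ad_a$, where
\[
d_a:=\sg(W(s_a)-V_a)-\sg(W_0-V_a).
\]

Given $\mathcal E$ and all the signs, the slot of a follower who is not planted is uniform, just like its original slot. Let $s_a^\circ$ be its original time, and let $n_0$ be the number of agents in the block. By \eqref{eq:V} and the pairwise independence of the signs,
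\[
\E\sum_{a\text{ not planted}}|d_a|\le\frac1N\,\E\sum_a|W(s_a^\circ)-W_0|\le\frac{\E\,n_0^{3/2}}N\le\frac{Cb^{3/2}}N=o(\mu).
\]

There are $g$ planted followers on the event $\mathcal G\cap\{|W_0|\le N/2\}$, whose probability tends to one by Chebyshev's inequality. A planted follower has $W_0<V_a\le W_0+2\delta$. So $d_a\ge0$ always, and $d_a=2$ if $W(s_a)-W_0\ge2\delta$.

The event $\mathcal S\cap\{\tau\ge L/2\}$ has probability at least $1/8$ and is independent of $\mathcal E$ and $W_0$. Condition on it, and on $\tau$, $\mathcal E$ and $W_0$. For a planted follower, $W(s_a)-W_0$ is then a sum of at most $2b$ independent signs. The signs in slot $\tau$ have mean zero, so the sum has mean
\[
\frac{\sqrt{LM}}5\sum_{l<\tau}\frac1{\tau-l}\ge\frac{\sqrt{LM}}5\log\frac L2\ge3\delta.
\]
Its variance is at most $2b=o(\delta^2)$. Hence $d_a=2$ with conditional probability $1-o(1)$.

Each block therefore contributes at least $(\frac14-o(1))g-o(\mu)$, uniformly over the blocks. Since $m\mu=\delta/4$, we obtain $\E Q\ge c\delta$ for large $N$. Part (a) follows from \eqref{eq:orders}. \hfill$\blacksquare$

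\subsubsection{$k$-wise Independent Agents}

We now leave the followers untouched. Instead, we adjust the law of a sum of leaders' signs to the thresholds of the followers who come next, while preserving its first $k$ moments. The adjustment is built from alternating binomial coefficients multiplied by a polynomial. This is a standard device in the study of polynomial approximation of Boolean functions; see, for example, \citet{Spalek}.

\begin{lemma}\label{lem:wave}
Let $k$ be odd, let $\delta\ge1$ be an integer, and let $b:=64k\delta^2$. There are functions $f_z:\{0,\dots,b\}\to\mathbb R$, indexed by the integers $1\le z\le\sqrt k$, such that:
\begin{enumerate}
\item[(i)] $\sum_Bf_z(B)P(B)=0$ for every polynomial $P$ of degree at most $k$;
\item[(ii)] $\sum_z|f_z(B)|\le C_1\sqrt b\,\binom bB2^{-b}$ for all $B$, where $C_1$ is an absolute constant;
\item[(iii)] the function $\Lambda_z(\eta):=\sum_{B\ge\eta}f_z(B)$ vanishes for $\eta\notin[0,b]$, and satisfies $\int\Lambda_z=0$, $|\Lambda_z|\le C\delta$ and $\int\Lambda_z^2\ge c\delta^3$.
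\end{enumerate}
\end{lemma}

\begin{proof}
Put $K:=2k$. The Chebyshev polynomial $T_k$ is odd, so $r(j):=T_k(j/K)^2/j^2$ is a polynomial of degree $2k-2$. It satisfies $r(0)=1/4$, and $0\le r(j)\le j^{-2}$ for $1\le|j|\le K$. Define
\[
w(j):=(-1)^j\,r(j)\binom{2K}{K+j}\Big/\binom{2K}K\quad\text{for }|j|\le K,
\]
and $w(j):=0$ for all other integers. The ratio of binomial coefficients equals $\prod_{i=1}^{|j|}(1-\frac{|j|}{K+i})$. Therefore
\begin{equation}\label{eq:w}
|w(j)|\le\frac{2e^{-j^2/(2K)}}{1+j^2}.
\end{equation}
For an integer $B$, write $y:=B-b/2$ and $j:=\lfloor y/\delta\rfloor$, and set $f_z(B):=w(j-z)$. This vanishes unless $|y|\le(3k+1)\delta\le b/4$.

(i) A finite difference of order $2K$ annihilates polynomials of lower degree. Since $(2k-2)+k<2K$, the function $w$ is orthogonal to all polynomials of degree at most $k$. The sum of $P(B)$ over the $\delta$ values of $B$ with a given $j$ is such a polynomial in $j$.

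(ii) We have $(j-z)^2\ge j^2/2-k$, so \eqref{eq:w} gives $\sum_z|f_z(B)|\le Ce^{-j^2/(4K)}$. For $|y|\le b/4$, the same product formula gives
\[
\binom bB2^{-b}\ge\frac{(1-2|y|/b)^{|y|}}{2\sqrt b}\ge\frac{e^{-4y^2/b}}{2\sqrt b}\ge\frac{e^{-(j^2+1)/(4K)}}{2\sqrt b}.
\]

(iii) The support property and the vanishing integral follow from (i) with $P=1$ and $P=B$. By \eqref{eq:w}, $|\Lambda_z|\le\delta\sum_j|w(j)|\le C\delta$. Finally, $f_z=1/4$ on $\delta$ consecutive integers. On $\delta+1$ consecutive unit intervals, the values of $\Lambda_z$ thus form an arithmetic progression with step $-1/4$. This gives $\int\Lambda_z^2\ge c\delta^3$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}(b).}
Increasing $k$ by one if necessary, assume that it is odd. Set
\[
\delta:=\lfloor(N/k)^{1/3}\rfloor,\qquad b:=64k\delta^2,\qquad m:=\lfloor N/(10b)\rfloor.
\]
If $k/N$ is below a small absolute constant, then $N$ is large, $8N\le b\delta\le64N$, and $m\ge\delta/1280$.

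\emph{Step 1: new signs.} Start from independent uniform points, and keep all times, roles and thresholds. In particular, the clocks remain mutually independent. If fewer than $2bm$ leaders revise by time $1/2$, change nothing. Otherwise, divide the first $2bm$ leaders into $m$ consecutive \emph{batches} of size $2b$. We treat the batches in chronological order and resample only the first $b$ signs of each.

The \emph{targets} of a batch are the followers who revise between its $b$-th and $2b$-th leaders. Let $B$ be the number of positive signs among the $b$ signs to be resampled. For a target $a$ we have $W(s_a)=2B-b+U_a$, where $U_a$ collects signs from earlier batches and from the second half of the present one. Thus $a$ adopts strategy $3$ exactly when
\[
B\ge\eta_a:=(V_a+b-U_a)/2.
\]
The numbers $\eta_a$ are known before the resampling. Put $F_z:=\sum_{\text{targets }a}\Lambda_z(\eta_a)$, and draw $B$ from the distribution
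\begin{equation}\label{eq:tilt}
\binom bB2^{-b}+\frac1{C_1\sqrt b}\sum_z\sg(F_z)f_z(B).
\end{equation}
This is a probability distribution by Lemma~\ref{lem:wave}(i) and (ii). Place the $B$ positive signs uniformly at random among the $b$ positions.

\emph{Step 2: $k$-wise independence.} Given $B$, the probability that at most $k$ specified signs take specified values is a polynomial in $B$ of degree at most $k$. By Lemma~\ref{lem:wave}(i), any $k$ resampled signs of a batch are independent and uniform, given all the unchanged data and all earlier batches. Integrating out the batches from last to first, we see that any $k$ resampled signs are independent and uniform given the unchanged data. Any $k$ agents therefore retain their original joint law.

\emph{Step 3: the bias.} Every sign has mean zero given the times and roles. The threshold of a follower who is not a target is never used in the construction. By \eqref{eq:V}, such followers contribute zero to $\E Q$.

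Now fix a batch. Condition on the times, the roles, the signs of earlier batches and the signs in the second half of this batch. The thresholds of its targets are still independent and uniform. The binomial term in \eqref{eq:tilt} thus contributes $\sum_aU_a/N$, which has unconditional mean zero. Since $\sum_Bf_z(B)\sg(B-\eta)=2\Lambda_z(\eta)$, the other term contributes
\begin{equation}\label{eq:gain}
\frac2{C_1\sqrt b}\sum_z\E|F_z|\ge0.
\end{equation}

Under this conditioning the $\eta_a$ are independent, and each is uniform on an interval of length $N$. That interval contains $[0,b]$, because $|U_a|+b\le N/5$. By Lemma~\ref{lem:wave}(iii), $F_z$ is a sum of independent centered terms bounded by $C\delta$. If there are at least $b/2$ targets, its variance $v$ satisfies $v\ge cb\delta^3/N\ge c\delta^2$. In that case
\[
\E F_z^4\le3v^2+C\delta^2v\le Cv^2,\qquad\E|F_z|\ge\frac{v^{3/2}}{(\E F_z^4)^{1/2}}\ge c\delta,
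\]
where the second bound uses H\"older's inequality. As $\sqrt k\,\delta/\sqrt b=1/8$, the contribution \eqref{eq:gain} is then at least a positive absolute constant.

It remains to check that this situation is likely. The number of leaders by time $1/2$ is binomial with mean $N/4$. It is therefore at least $N/5\ge2bm$ with probability at least $7/8$. The roles in chronological order are fair coin tosses, which we may extend to an infinite sequence. In that sequence, the number of targets of a given batch is negative binomial with mean $b$ and variance $2b$. It is at least $b/2$ with probability at least $1-8/b\ge7/8$.

Each batch hence contributes a positive constant to $\E Q$. We conclude that $\E Q\ge cm\ge c'(N/k)^{1/3}$, and dividing by $2N$ proves part (b). \hfill$\blacksquare$

\end{document}
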